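# Globalized Robust Optimization for Comonotone Systems of Nonlinear Uncertain Inequalities with Leontief Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal, Brekelmans, den Hertog and Vial gave an exact reformulation of the globalized robust counterpart (GRC) of a constraint that is concave in the uncertain parameters. We extend their theorem to nonconcave constraints that include the cost of repairing $p$ concave inequalities by Leontief recourse, such as the total violation of a system. We assume that the parameters split into blocks over which the uncertainty sets are products and the distance measure and the inequalities are additive. Each block must move all $p$ inequalities in the same direction. The constraint can have $2^p$ concave pieces, yet its GRC is equivalent to a system with $p$ additional variables per block, which is convex when the data are convex in the decisions. This system can be evaluated to accuracy $\varepsilon$ with $p+3$ convex problems and $O(p\log(1/\varepsilon))$ linear programs per block. For acyclic recourse with integer weights and one scalar effect per block, we also obtain an explicit exact formulation of pseudo-polynomial size. Checking feasibility becomes coNP-hard without the product structure, the additivity of the distance, or the common direction.

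**Keywords:** robust optimization, globalized robust counterpart, nonconcave uncertainty, Leontief recourse, comonotonicity

## 1 Introduction

A robust solution of an optimization problem remains feasible for all parameter values in an uncertainty set. The *globalized robust counterpart* (GRC) of Ben-Tal et al. (2006) also controls what happens outside this set: on a larger set, the violation is bounded in terms of the distance to the smaller one. Ben-Tal et al. (2015, Theorem 1) reduced the GRC to one inequality in conjugate functions, for general convex sets and distance measures. Their constraint function must be concave in the uncertain parameters.

Concavity is lost as soon as violations are added up. The total violation $\sum_j\max\{f_j(a,x),0\}$ of a system is in general not concave in $a$, even if every $f_j$ is linear. Neither is the cost of shortages or delays that propagate through a network. Such functions are maxima of concave pieces, and the standard exact treatment imposes one robust inequality per piece (Gorissen and den Hertog, 2013; Mohajerin Esfahani and Kuhn, 2018). For $p$ inequalities there can be $2^p$ pieces.

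Enumeration can be avoided in several cases. Affine or lifted decision rules are exact for certain problems on boxes, lattices and budget sets (Bertsimas et al., 2010; Iancu et al., 2013; Ardestani-Jaafari and Delage, 2016). Related results hold in distributionally robust optimization (Long et al., 2024; Georghiou et al., 2025), and Leclère (2026) characterizes when affine rules are exact for all affine right-hand sides. Closest to our setting, Jiang et al. (2019) treat the waiting times of a single server exactly, with interval uncertainty and a power of the distance as penalty. General supermodular functions on a box can be maximized by discretization, at a cost polynomial in the inverse accuracy (Bach, 2019).

We consider systems that are repaired by Leontief recourse and satisfy the block and comonotonicity assumptions of Section 2. For these we prove the following.

- The GRC decomposes exactly into one condition per block, linked by linear inequalities in the new variables (Theorem 1). The recourse may have real weights and cycles. The inequalities may be nonlinear in both the parameters and the decisions, and each block may have general convex sets and a general convex distance measure. The theorem of Ben-Tal et al. (2015) is the case of one block and no recourse.
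- Each block condition can be checked with $p+3$ convex problems, and the number of additional linear programs is logarithmic in the inverse accuracy (Theorem 2).
- If each block acts through one scalar function, and the recourse is acyclic with integer weights, there is an explicit exact formulation of pseudo-polynomial size (Theorem 3). Its size is polynomial for the total violation of a system with a 0/1 matrix.

To our knowledge, no exact reformulation that avoids enumeration was available for this class.

Several ingredients are classical. Bounding a sublinear recourse function by splitting its argument goes back at least to Birge and Wets (1989). For a single positive part of a comonotone sum, a suitable split is known to be exact (Meilijson and Nádas, 1979; Dhaene et al., 2002). The use of a quantile coupling within a duality argument follows Bach (2019). The new step is Lemma 1, which gives one split that is exact along an entire monotone path, for any Leontief recourse.

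Section 2 describes the model and Section 3 proves the main results. Section 4 gives explicit formulations and compares them with earlier work. Section 5 examines the assumptions, and Section 6 lists open questions.

**Notation**

We write $\delta^*(\cdot\mid U)$ for the support function of $U$, and $\operatorname{ri}U$ for its relative interior. The convex conjugate of $\phi$ in both arguments is $\phi^*(\cdot\,;\cdot)$. The concave conjugate of $h(\cdot,x)$ is $h_*(v,x)=\inf_a\{v^Ta-h(a,x)\}$, with the infimum taken over its domain. Vector inequalities and the positive part $(\cdot)_+$ are componentwise, and $e$ is the all-one vector. For $S\subseteq[p]=\{1,\dots,p\}$, the diagonal matrix $D_S$ has ones in the positions of $S$ and zeros elsewhere.

## 2 Globalized robustness for systems of inequalities

Let $q\in\mathbb R^p_+$, and let $C\in\mathbb R_+^{p\times p}$ have spectral radius less than one. The cost of repairing the inequalities $b\le0$ by *Leontief recourse* is

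$$Q(b)=\min\{q^Ty\mid y\ge0,\ y\ge b+Cy\}. \tag{1}$$

Thus one unit of repair in inequality $l$ adds $C_{jl}$ units of load to inequality $j$. For $C=0$ and $q=e$, the function $Q$ is the total violation. A strictly lower triangular $C$ gives nested positive parts of any depth, as in waiting time recursions. A general $C$ also allows feedback, as in input-output models.

The uncertain parameter $a=(a_1,\dots,a_N)$ consists of blocks $a_i\in\mathbb R^{m_i}$. We consider the constraint function

$$f(a,x)=\sum_{i=1}^N g_i(a_i,x)+Q\Big(d(x)+\sum_{i=1}^N F_i(a_i,x)\Big), \tag{2}$$

where $d$ and $F_i$ take values in $\mathbb R^p$. Its GRC is

$$f(a,x)\le\inf_{a'\in U_1}\phi(a,a'),\qquad\forall a\in U_2. \tag{3}$$

For the decision $x$ under consideration we assume the following.

**(A1) Product sets.** For $k=1,2$ we have $U_k=U_k^1\times\dots\times U_k^N$, where $U_1^i\subseteq U_2^i$ are nonempty and convex.

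**(A2) Additive distance.** We have $\phi(a,a')=\sum_i\phi_i(a_i,a_i')$. Each $\phi_i$ is jointly convex with values in $[0,\infty]$, and $\phi_i(a_i,a_i)=0$ on $U_1^i$. Moreover, $\operatorname{ri}\operatorname{dom}\phi_i$ meets $\operatorname{ri}U_2^i\times\operatorname{ri}U_1^i$, which is automatic if $\phi_i$ is finite.

**(A3) Concave components.** The function $g_i(\cdot,x)$ and the components of $F_i(\cdot,x)$ are finite and concave on an open convex domain $\Omega_i\supseteq U_2^i$.

**(A4) Comonotonicity.** For all $a_i,\tilde a_i\in U_2^i$, either $F_i(a_i,x)\le F_i(\tilde a_i,x)$ or $F_i(a_i,x)\ge F_i(\tilde a_i,x)$.

Assumption (A4) holds if $a_i$ is a scalar and all components of $F_i$ are nondecreasing in it. For blocks of any dimension, it holds if these components are nondecreasing functions of one common index $\ell_i(a_i,x)$. The function (2) is in general neither concave nor convex in $a$.

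We need some standard facts, which are proved in Lemma A.1. The equation $y=(b+Cy)_+$ has a unique solution $y(b)$, and this solution is optimal in (1). The *active set* $S(b)=\{j\mid y_j(b)>0\}$ grows with $b$. Define

$$R_S=(I-D_SC)^{-1}D_S,\qquad \pi_S=R_S^Tq,\qquad \bar\pi=\pi_{[p]}.$$

Then $R_S\ge0$, $0\le\pi_S\le\bar\pi$, and

$$Q(b)=\max_{S\subseteq[p]}\pi_S^Tb=\pi_{S(b)}^Tb. \tag{4}$$

In particular, $Q$ is nondecreasing and subadditive.

## 3 Deriving an exact tractable GRC

For $\pi\in\mathbb R_+^p$, define the Fenchel expression of block $i$ by

$$\sigma_i(\pi,x)=\min_{u,v,w}\Big\{\delta^*(v\mid U_1^i)+\delta^*(w\mid U_2^i)+\phi_i^*(u;-v)-(g_i+\pi^TF_i)_*(u+w,x)\Big\}, \tag{5}$$

and for $z\in\mathbb R^p$ let

$$V_i(z,x)=\max_{S\subseteq[p]}\big\{\pi_S^Tz+\sigma_i(\pi_S,x)\big\}. \tag{6}$$

**Theorem 1.** *Let $f$ be given by (2), and let (A1)–(A4) hold.*

*(i) The vector $x$ satisfies (3) if and only if there are $z_1,\dots,z_N\in\mathbb R^p$ such that*

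$$\sum_{i=1}^Nz_i\ge d(x),\qquad\sum_{i=1}^NV_i(z_i,x)\le0. \tag{7}$$

*(ii) The maximum in (6) can be restricted to the sets $S(z+F_i(a_i,x))$ with $a_i\in U_2^i$. These sets are nested, so there are at most $p+1$ of them.*

The proof uses two lemmas. The first shows that $Q$ becomes additive along a monotone path once $d$ is divided suitably among the blocks.

**Lemma 1.** *Let $d\in\mathbb R^p$, and let $b_i^1\le\dots\le b_i^M$ be vectors in $\mathbb R^p$ for $i=1,\dots,N$. Then there are $z_1,\dots,z_N$ with $\sum_iz_i=d$ such that*

$$\sum_{i=1}^NQ(z_i+b_i^k)=Q\Big(d+\sum_{i=1}^Nb_i^k\Big),\qquad k=1,\dots,M.$$

*Proof.* Put $b^k=d+\sum_ib_i^k$ and $\eta(b)=b+Cy(b)$. The map $\eta$ is continuous and nondecreasing.

Suppose that $\eta_j(b^k)<0<\eta_j(b^{k+1})$. Insert into each of the $N$ sequences the same convex combination of its terms $k$ and $k+1$, chosen so that $\eta_j$ vanishes at the new sum. By monotonicity, each $j$ requires at most one insertion. We may therefore assume that no component of $\eta$ passes from negative to positive in one step.

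Let $S_k=\{j\mid\eta_j(b^k)\ge0\}$ for $k<M$. At both $b^k$ and $b^{k+1}$, the vector $\eta$ is nonnegative on $S_k$ and nonpositive elsewhere. With $y^k=y(b^k)$, Lemma A.1 gives

$$y^{k+1}-y^k=R_{S_k}(b^{k+1}-b^k). \tag{8}$$

The slack $s^k=(I-C)y^k-b^k=(-\eta(b^k))_+$ is nonnegative and complementary to $y^k$.

We divide the repairs equally at the start of the path, and the slacks equally at its end. That is, we define

$$
\begin{aligned}
y_i^1&=y^1/N, & y_i^{k+1}&=y_i^k+R_{S_k}(b_i^{k+1}-b_i^k),\\
z_i&=(I-C)y_i^M-b_i^M-s^M/N,\qquad & s_i^k&=(I-C)y_i^k-b_i^k-z_i.
\end{aligned}
$$

By (8) we have $\sum_iy_i^k=y^k$. It follows that $\sum_iz_i=d$ and $\sum_is_i^k=s^k$.

Fix $i$ and $k<M$, and put $\Delta=b_i^{k+1}-b_i^k\ge0$ and $\nu=R_{S_k}\Delta\ge0$. Since $\nu=D_{S_k}(\Delta+C\nu)$, we obtain

$$y_i^{k+1}-y_i^k=\nu\ge0,\qquad s_i^{k+1}-s_i^k=-(I-D_{S_k})(\Delta+C\nu)\le0.$$

Because $y_i^1\ge0$ and $s_i^M=s^M/N\ge0$, all $y_i^k$ and $s_i^k$ are nonnegative. Hence $0\le y_i^k\le y^k$ and $0\le s_i^k\le s^k$, so $y_i^k$ and $s_i^k$ are complementary. Therefore

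$$(z_i+b_i^k+Cy_i^k)_+=(y_i^k-s_i^k)_+=y_i^k,$$

which means that $y_i^k=y(z_i+b_i^k)$. Multiplying $\sum_iy_i^k=y^k$ by $q^T$ completes the proof. □

The second lemma passes from one path to the worst case over all scenarios. It requires neither convexity nor compactness.

**Lemma 2.** *For $i=1,\dots,N$, let $A_i$ be a nonempty set, let $r_i:A_i\to\mathbb R$, and let $F_i:A_i\to\mathbb R^p$ have a totally ordered range. Put*

$$\gamma=\sup_{a\in A_1\times\dots\times A_N}\Big\{\sum_ir_i(a_i)+Q\Big(d+\sum_iF_i(a_i)\Big)\Big\},$$

$$W_i(z)=\sup_{a_i\in A_i}\{r_i(a_i)+Q(z+F_i(a_i))\}.$$

*Then $\gamma\le\sum_iW_i(z_i)$ whenever $\sum_iz_i\ge d$. If $\gamma<\infty$, equality holds for some $z_1,\dots,z_N$ with $\sum_iz_i=d$.*

*Proof.* The inequality holds because $Q$ is nondecreasing and subadditive. Now let $\gamma<\infty$, and put $c_{iS}=\sup_{A_i}(r_i+\pi_S^TF_i)$. By (4), $\pi_S^Td+\sum_ic_{iS}\le\gamma$, so every $c_{iS}$ is finite. Thus

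$$W_i(z)=\max_S\{\pi_S^Tz+c_{iS}\}$$

is a finite polyhedral function. The sum $\sum_iW_i(z_i)$ is bounded below on $Z=\{(z_1,\dots,z_N)\mid\sum_iz_i=d\}$, and therefore attains its minimum there.

Let $\varepsilon>0$. Choose a finite set $A_i^\varepsilon\subseteq A_i$ that contains, for each $S$, a point attaining $c_{iS}$ within $\varepsilon$. Replacing $A_i$ by $A_i^\varepsilon$ lowers $W_i$ by at most $\varepsilon$, uniformly in $z$. Let $\mu_i$ range over the probability distributions on $A_i^\varepsilon$. The minimax theorem (Theorem A.3) gives

$$\min_Z\sum_iW_i(z_i)\le N\varepsilon+\sup_{\mu_1,\dots,\mu_N}\ \inf_Z\ \sum_i\mathrm E_{\mu_i}\big[r_i(a_i)+Q(z_i+F_i(a_i))\big]. \tag{9}$$

Fix $\mu_1,\dots,\mu_N$. List each $A_i^\varepsilon$ in nondecreasing order of $F_i$, and let $a_i(\omega)$, $\omega\in(0,1)$, be the quantile function of $\mu_i$ in this order. The vector $a(\omega)$ is a step function of $\omega$, and every $F_i(a_i(\omega))$ is nondecreasing. By Lemma 1, there is a point of $Z$ at which the sum of expectations in (9) equals

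$$\int_0^1\Big[\sum_ir_i(a_i(\omega))+Q\Big(d+\sum_iF_i(a_i(\omega))\Big)\Big]\,\mathrm d\omega\le\gamma.$$

Hence the minimum in (9) is at most $\gamma+N\varepsilon$. Letting $\varepsilon$ tend to zero proves the claim. □

*Proof of Theorem 1.* Let

$$r_i(a_i)=g_i(a_i,x)-\inf_{a_i'\in U_1^i}\phi_i(a_i,a_i'),\qquad A_i=\{a_i\in U_2^i\mid r_i(a_i)>-\infty\}.$$

The set $A_i$ contains $U_1^i$ and is therefore nonempty. By (A1) and (A2), constraint (3) states that $\gamma\le0$, where $\gamma$ is as in Lemma 2 with $d=d(x)$ and $F_i=F_i(\cdot,x)$. By Lemma A.2 and (4),

$$
\begin{aligned}
\sigma_i(\pi,x)&=\sup_{a_i\in A_i}\{r_i(a_i)+\pi^TF_i(a_i,x)\},\\
V_i(z,x)&=\sup_{a_i\in A_i}\{r_i(a_i)+Q(z+F_i(a_i,x))\}.
\end{aligned}\tag{10}
$$

Thus $V_i(\cdot,x)=W_i$, and (i) follows from Lemma 2 and (A4).

For (ii), the term belonging to $a_i$ in the second line of (10) is at most $\pi_S^Tz+\sigma_i(\pi_S,x)$ for $S=S(z+F_i(a_i,x))$. These sets are nested by (A4) and the monotonicity of $S(\cdot)$. □

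Theorem 1 has the following consequences.

- **It contains Theorem 1 of Ben-Tal et al. (2015).** Take $N=1$, $g_1=f$, $F_1=0$ and $d=0$. Then (7) is solvable exactly when $\sigma_1(0,x)\le0$. If $\phi(a,a)=0$ on the whole space, then $\phi^*(u;-v)\ge\sup_a(u-v)^Ta$, which forces $u=v$. Substituting $U_k=a_0+AZ_k$ gives their inequality.
- **It preserves convexity.** If $d$, $g_i(a_i,\cdot)$ and $F_i(a_i,\cdot)$ are componentwise convex, then (10) shows that (7) is jointly convex in $(x,z_1,\dots,z_N)$.
- **It gives a recourse rule.** The rule $\sum_iy(z_i+F_i(a_i,x))$ is feasible for the recourse problem in (2), and (3) holds with its cost in place of $Q$. Nothing is lost by letting each block be repaired separately.

The nested family in Theorem 1(ii) depends on $(z,x)$. The next result finds a sufficient family by bisection. We fix a block and suppress $i$ and $x$. If $\sigma(0)$ or $\sigma(\bar\pi)$ is infinite, then so is $V(z)$, so we assume that both are finite.

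**Theorem 2.** *Let (A1)–(A4) hold, and let $\varepsilon>0$. Let $a^-,a^+\in A$ attain $\sigma(0)$ and $\sigma(\bar\pi)$ in (10) within $\varepsilon$. Put*

$$b(t)=z+F\big((1-t)a^-+ta^+\big),$$

*and let $L$ be a Lipschitz constant of $\bar\pi^Tb(t)$ on $[0,1]$. With at most $2+p\lceil\log_2(1+L/\varepsilon)\rceil$ evaluations of $b(t)$ and $y(b(t))$, one can find a family $\mathcal S$ of at most $p+1$ sets such that*

$$V(z)-\varepsilon\le\max_{S\in\mathcal S}\{\pi_S^Tz+\sigma(\pi_S)\}\le V(z). \tag{11}$$

*Proof.* A finite $L$ exists by (A3). Let $n(t)=|S(b(t))|$. For each integer $k$ with $n(0)<k\le n(1)$, bisect $[0,1]$ while keeping endpoints $t,t'$ with $n(t)<k\le n(t')$, until $L|t'-t|\le\varepsilon$. This does not require $n$ to be monotone.

Let $\mathcal S$ consist of all active sets encountered, including those at $0$ and $1$. The segment lies in the outer set of the block, so $\mathcal S$ is nested and $|\mathcal S|\le p+1$. Denote the maximum in (11) by $\hat V$. Clearly $\hat V\le V(z)$.

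For $a\in A$ and $b=z+F(a)$, we show that $r(a)+Q(b)\le\hat V+\varepsilon$. We use the bound $Q(b'+\Delta)\le Q(b')+\bar\pi^T\Delta$ for $\Delta\ge0$, which follows from (4). By (A4), one of three cases applies.

1. If $b\le b(0)$, then $r(a)+Q(b)\le r(a^-)+\varepsilon+Q(b(0))\le\hat V+\varepsilon$.

2. If $b\ge b(1)$, then
$$r(a)+Q(b)\le r(a)+\bar\pi^T(b-b(1))+Q(b(1))\le r(a^+)+\varepsilon+Q(b(1))\le\hat V+\varepsilon.$$

3. Let $b(0)\le b\le b(1)$. If $S(b)\in\mathcal S$, the claim is immediate. Otherwise, by nestedness, no member of $\mathcal S$ has cardinality $k=|S(b)|$. Hence $n(0)<k<n(1)$, and the bisection for $k$ ended with $n(t)<k<n(t')$. By (A4) and the monotonicity of $S(\cdot)$, we have $b(t)\le b\le b(t')$. With $S=S(b(t))\in\mathcal S$, it follows that
$$Q(b)\le Q(b(t))+\varepsilon=\pi_S^Tb(t)+\varepsilon\le\pi_S^Tb+\varepsilon.$$
Adding $r(a)$ gives the claim. □

Evaluating $V_i$ thus takes at most $p+3$ concave maximization problems in $(a_i,a_i')$. Each $y(b)$ is found by solving (1) with $q=e$. The best set $S$ in (11) supplies a minorant $\pi_S^Tz+\sigma_i(\pi_S,x)$ of $V_i$ that is $\varepsilon$-tight at the current point. For data that are convex in $x$, this is the separation step needed by cutting plane and ellipsoid methods (Grötschel et al., 1988).

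We end this section with an extension to nonconvex distance measures. Let $f=\sum_ig_i$, keep (A1) and (A3), and let the $\phi_i$ of (A2) be finite. Replace their sum by

$$\phi(a,a')=\sum_{j=1}^p\min\Big\{\rho_j,\ \sum_{i=1}^NB_{ji}\phi_i(a_i,a_i')\Big\},\qquad B\ge0,\ \rho\ge0.$$

Here each of $p$ overlapping groups of parameters can justify a violation of at most $\rho_j$. Let $B_i$ be column $i$ of $B$, and take $C=0$ and $q=e$. Then

$$-\phi=-\sum_i(e^TB_i)\phi_i+Q\Big(-\rho+\sum_i\phi_iB_i\Big).$$

Apply Lemma 2 with $A_i=U_2^i\times U_1^i$, $r_i=g_i-(e^TB_i)\phi_i$ and $F_i=\phi_iB_i$. It follows that (3) is again equivalent to (7), with $d=-\rho$. Now $\sigma_i(\pi_S,x)$ is the Fenchel expression for the function $g_i$ and the convex distance $(\sum_{j\notin S}B_{ji})\phi_i$. Only the sets $\{j\mid z_j+tB_{ji}>0\}$ with $t\ge0$ matter in (6). There are at most $p+1$ of them, and they are found by sorting.

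## 4 GRCs for special systems

### 4.1 One scalar effect per block

Suppose that $F_i(a_i,x)=\ell_i(a_i,x)B_i$, where $\ell_i(\cdot,x)$ is concave on $\Omega_i$ and $B_i\in\mathbb R_+^p$. Then (A4) holds automatically. Assume that $K_i=\bar\pi^TB_i>0$, and choose a grid $0=\lambda_{i0}<\dots<\lambda_{in_i}=K_i$. Consider the inequalities

$$\delta^*(v_{ik}\mid U_1^i)+\delta^*(w_{ik}\mid U_2^i)+\phi_i^*(u_{ik};-v_{ik})-(g_i+\lambda_{ik}\ell_i)_*(u_{ik}+w_{ik},x)\le\xi_{ik} \tag{12}$$

for all $i$ and $k=0,\dots,n_i$, together with

$$
\begin{cases}
(\lambda_{ik}-\lambda_{i,k-1})\,t_{ik}=\xi_{ik}-\xi_{i,k-1}\\
\xi_{ik}-\lambda_{ik}t_{ik}+q^Ty_{ik}\le\tau_i\\
(I-C)y_{ik}\ge z_i+t_{ik}B_i,\quad y_{ik}\ge0\\
\sum_iz_i\ge d(x),\quad\sum_i\tau_i\le0
\end{cases}\tag{13}
$$

for all $i$ and $k=1,\dots,n_i$.

**Theorem 3.** *In this setting, let (A1)–(A3) hold. If (12)–(13) is solvable, then $x$ satisfies (3). The converse holds if, for each $i$, the grid contains all numbers $\pi_S^TB_i$. In particular, if $C$ is strictly lower triangular and $B_i$, $C$ and $q$ are integral, the grids $\{0,1,\dots,K_i\}$ give an exact reformulation.*

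*Proof.* We suppress $i$. By (10), $\sigma(\pi,x)=\psi(\pi^TB)$ for the convex function $\psi(\lambda)=\sup_A(r+\lambda\ell)$. By Lemma A.2, inequality (12) is solvable if and only if $\psi(\lambda_k)\le\xi_k$.

Suppose that the system is solvable. Given $S$, choose $k$ such that $\lambda=\pi_S^TB$ lies in $[\lambda_{k-1},\lambda_k]$. Convexity gives $\psi(\lambda)\le\xi_k+(\lambda-\lambda_k)t_k$. Hence

$$\pi_S^Tz+\psi(\lambda)\le\xi_k-\lambda_kt_k+Q(z+t_kB)\le\tau.$$

Thus $V(z,x)\le\tau$ for every block, and (7) holds.

Conversely, take a solution of (7) and put $\tau=V(z,x)$. Then $\psi(0)$ and $\psi(K)$ are finite, so $\psi$ is finite on $[0,K]$. Set $\xi_k=\psi(\lambda_k)$, and define $t_k$ by (13). The line through two consecutive grid values lies on or below $\psi$ at every grid point. Therefore, for every $S$,

$$\xi_k-\lambda_kt_k+\pi_S^T(z+t_kB)\le\psi(\pi_S^TB)+\pi_S^Tz\le\tau.$$

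By (4), the choice $y_k=y(z+t_kB)$ satisfies (13).

Finally, if $C$ is strictly lower triangular and integral, then $R_S=\sum_{l<p}(D_SC)^lD_S$ is integral. Each $\pi_S^TB$ is then an integer in $[0,K]$. □

Apart from the term $d(x)$, the constraints (13) are linear. For the total violation of a system with a 0/1 matrix $B$ we have $K_i\le p$, so at most $N(p+1)$ inequalities (12) are needed. For $C=0$, the construction is related to the threshold representation of concave functions of a weighted sum in Stobbe and Krause (2010).

**Example 1.** In the inventory model of Ben-Tal et al. (2015, Section 6), the stock after period $t$ is $I_t=P_t(x)-\sum_{i\le t}a_i$, where $P_t$ is affine and $a_i$ is the demand. They estimate the total violation of the stock bounds by simulation. This quantity equals

$$\sum_{t=1}^T\big[(V_{\min}-I_t)_++(V_{\max}-I_t)_++I_t-V_{\max}\big].$$

It has the form (2), with $p=2T$, $C=0$, $\ell_i=a_i$ and $K_i=2(T-i+1)$. For their boxes and $\phi=\theta\|a-a'\|_2^2$, Theorem 3 gives an exact conic quadratic GRC with $T(T+2)$ inequalities (12). For $T=24$ this number is 624, whereas direct enumeration gives $3^{24}$ pieces. □

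### 4.2 Decision-dependent coefficients

Theorem 1 also allows the direction of $F_i$ to depend on $x$.

**Example 2.** A fraction $x_{ij}\ge0$ of an uncertain load $a_i$ is assigned to facility $j$, which has capacity $c_j$. Overloads propagate according to $C$, and their cost should not exceed a budget $\beta$. Thus $f=Q(\sum_ia_ix_i-c)-\beta$, and (A4) holds because $x_i\ge0$. Theorems 1 and 2 apply for all sets and distance measures satisfying (A1) and (A2).

In particular, let $U_k^i$ be a closed interval with upper endpoint $\alpha_{ik}$, and let $\phi=\theta\|a-a'\|_1$. The function maximized in the second line of (10) is nondecreasing up to $\alpha_{i1}$ and convex on $[\alpha_{i1},\alpha_{i2}]$. So only these two points matter, and the GRC is the linear system

$$
\begin{cases}
q^Ty_{ik}\le\tau_i+\theta(\alpha_{ik}-\alpha_{i1})&\forall i,\ k=1,2\\
(I-C)y_{ik}\ge z_i+\alpha_{ik}x_i,\quad y_{ik}\ge0&\forall i,\ k=1,2\\
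\sum_iz_i\ge-c,\quad\sum_i\tau_i\le\beta.
\end{cases}
$$

□

### 4.3 Relation to earlier results

Expression (5) has three dual vectors, whereas Ben-Tal et al. (2015) use two. The third comes from routine Fenchel duality, but it is needed for distances that are infinite somewhere on the diagonal, such as phi-divergences.

Formula (17) of their discussion paper keeps $u=v$ for these distances. For the $\chi^2$-distance it requires $2-2\sqrt{1-v}\le v$. This forces $v=0$ and gives the ordinary robust counterpart on $U_2$, which is safe but not exact. For instance, $f=a-2$ with $U_1=\{1\}$ and $U_2=[1,4]$ violates that robust counterpart. It satisfies the GRC, since $a-2\le(a-1)^2/a$.

For $C=0$, assumption (A4) makes $S\mapsto\sigma_i(\pi_S,x)$ supermodular. In that case one can also separate over (3) by submodular function minimization (Grötschel et al., 1988), and (7) is an instance of polymatroid duality (Edmonds, 1970). This argument does not carry over to $C\ne0$. Already for $Q(b)=(b_2+(b_1)_+)_+$ we have

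$$(\pi_{\{1,2\}}+\pi_\emptyset-\pi_{\{1\}}-\pi_{\{2\}})^Tb=b_1,$$

which can be negative.

## 5 The role of the assumptions

**Proposition 1.** *Let $C=0$ and $q=e$, and let all $g_i$ and $F_i$ be affine. Deciding whether a given $x$ satisfies (3) is coNP-hard if any one of the following is dropped: the product structure in (A1), the additivity in (A2), or (A4).*

*Proof.* We reduce from the clique and maximum cut problems (Garey and Johnson, 1979). Take a graph on $\{1,\dots,N\}$ with edge set $E$, and an integer $k\ge2$. Let

$$f(a)=\sum_{\{i,l\}\in E}(a_i+a_l-1)_+-\binom k2+1.$$

First let $U_1=U_2=\{a\in[0,1]^N\mid e^Ta\le k\}$ and $\phi=0$. The convex function $f$ attains its maximum at a vertex, which is a 0/1 vector with at most $k$ ones. Hence (3) fails exactly when there is a clique of size $k$.

Next let $U_1=\{0\}$, $U_2=[0,1]^N$ and $\phi(a,a')=|E|\,(e^T(a-a')-k)_+$. The slope of $f$ in each coordinate is at most $|E|$. Reducing coordinates until $e^Ta\le k$ therefore does not decrease $f(a)-\phi(a,0)$, and the same conclusion holds.

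Finally, let $U_1=U_2=[0,1]^N$, $\phi=0$ and

$$f(a)=\sum_{\{i,l\}\in E}\big[(a_i-a_l)_++(a_l-a_i)_+\big]-k+1.$$

Only (A4) is violated, and (3) fails exactly when there is a cut with at least $k$ edges. □

The Leontief structure also matters. Theorem 1(i) fails for general nondecreasing, sublinear and supermodular recourse costs.

**Example 3.** Replace $Q$ by the support function of the lattice

$$\Pi=\{\pi\in[0,2]^2\mid|\pi_1-\pi_2|\le1\}.$$

This function has all three properties. Let $U_1^i=U_2^i=[-1,1]$ and $g_i=-a_i-1$ for $i=1,2$. Let $F_1=(a_1,0)$, $F_2=(0,a_2)$ and $d=(1,-1)$. Inspecting the six vertices of $\Pi$ gives

$$\max_af(a)=\max_{\pi\in\Pi}\{\pi_1-\pi_2+|\pi_1-1|+|\pi_2-1|\}-2=0,$$

so (3) holds. The block functions in (10) are $V_i(z)=\max_{\pi\in\Pi}\{\pi^Tz+|\pi_i-1|-1\}$. The point $\hat\pi=(5/4,3/4)$ can be written as

$$\tfrac38(0,0)+\tfrac12(2,1)+\tfrac18(2,2)\qquad\text{and as}\qquad\tfrac18(0,0)+\tfrac12(1,0)+\tfrac38(2,2).$$

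Averaging over these representations gives $V_1(z)\ge\hat\pi^Tz$ and $V_2(z)\ge\hat\pi^Tz$, respectively. Hence $V_1(z_1)+V_2(z_2)\ge\hat\pi^Td=1/2$ whenever $z_1+z_2\ge d$, and (7) has no solution. □

## 6 Concluding remarks

Under (A1)–(A4), the exact Fenchel reformulation of the GRC extends from one concave inequality to the cost of repairing a whole system by Leontief recourse. Dividing the nominal slack among the blocks loses nothing, and leaves at most $p+1$ relevant pieces per block.

For general data, the functions in (7) are accessed through the procedure of Theorem 2. We have not shown that they always have an explicit description of polynomial size. It would also be of interest to determine all recourse functions for which Lemma 1 holds, and to compare the formulations numerically.

## A Leontief recourse, Fenchel duality and minimax

The results below are standard; see Cottle et al. (1992) and Rockafellar (1970).

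**Lemma A.1.** *Let $C\ge0$ have spectral radius less than one, and let $q\ge0$.*

1. *The equation $y=(b+Cy)_+$ has a unique solution $y(b)$. It is continuous and nondecreasing in $b$, and it is the least feasible point of (1).*
2. *For every $S$ we have $0\le R_S\le(I-C)^{-1}$ and $R_Sb\le y(b)$.*
3. *If $b+Cy(b)$ is nonnegative on $S$ and nonpositive elsewhere, then $R_Sb=y(b)$.*

*In particular, (4) holds.*

*Proof.* The vector $\kappa=(I-C)^{-1}e$ is positive and satisfies $C\kappa=\kappa-e$. Hence $y\mapsto(b+Cy)_+$ is a contraction in the norm $\max_j|y_j|/\kappa_j$, uniformly in $b$. This gives existence, uniqueness and continuity. The iterates starting from zero are nondecreasing in $b$ and stay below every feasible point of (1), so the same holds for their limit.

The bounds on $R_S$ follow from $R_S=\sum_{l\ge0}(D_SC)^lD_S$. Finally, $y(b)\ge D_S(b+Cy(b))$, with equality under the sign condition of part 3. Rearrange and multiply by $(I-D_SC)^{-1}\ge0$. □

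**Lemma A.2.** *Let $U_1,U_2$ be nonempty convex sets, and let $h$ be finite and concave on an open convex domain containing $U_2$. Let $\phi$ be proper and convex, and suppose that $\operatorname{ri}\operatorname{dom}\phi$ meets $\operatorname{ri}U_2\times\operatorname{ri}U_1$. Then*

$$\sup_{a\in U_2,\,a'\in U_1}\{h(a)-\phi(a,a')\}=\min_{u,v,w}\{\delta^*(v\mid U_1)+\delta^*(w\mid U_2)+\phi^*(u;-v)-h_*(u+w)\}.$$

*Proof.* If the domains of finitely many proper convex functions have a common relative interior point, the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Apply this at the origin to the indicator function of $U_2\times U_1$, to $\phi$, and to $(a,a')\mapsto-h(a)$. □

**Theorem A.3** (Rockafellar, 1970, Corollary 37.3.2)**.** *Let $P$ and $Z$ be nonempty closed convex sets in Euclidean spaces, with $P$ bounded. Let $\Phi:P\times Z\to\mathbb R$ be continuous, concave in its first argument and convex in its second. Then $\inf_Z\sup_P\Phi=\sup_P\inf_Z\Phi$.*
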